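\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\QAP}{\ensuremath{\mathrm{QAP}_n}}

\begin{document}

\title{A Short Proof of the Aurora--Tiwary Facet Theorem for the QAP-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Aurora--Tiwary Facet Theorem}
\institute{}
\maketitle

\begin{abstract}
The feasible solutions of the Quadratic Assignment Problem (QAP) are
permutations, and linearizing its objective function turns them into the
vertices of the QAP-polytope. Aurora and Tiwary found an exponentially large
family of facets of this polytope, with one inequality for every partial
assignment of $m\geqslant 7$ facilities to distinct locations.

We give a short, self-contained proof of their theorem for the same range of
parameters. The proof is an induction on the number of cycles of a permutation.
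It uses the fact that a given swap changes a quadratic function by a linear
function of the rest of the permutation, whose coefficients can be determined
one at a time.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Quadratic Assignment Problem (QAP) asks for a cheapest way to place $n$
facilities at $n$ locations when every pair of placements carries a cost
\cite{KB57}. An assignment is a permutation $\sigma$ of $[n]=\{1,\dots,n\}$. Let
$P^{[2]}_\sigma$ be the $n^2\times n^2$ matrix whose entry $(ij,kl)$ is $1$ if
$\sigma(i)=j$ and $\sigma(k)=l$, and $0$ otherwise. The cost of $\sigma$ is
linear in this matrix, so the problem is a linear program over the
\emph{QAP-polytope} $\QAP=\mathrm{conv}\{P^{[2]}_\sigma \mid \sigma\in S_n\}$.

Facets of this polytope are of interest as cutting planes. Its basic structure
was studied by Padberg and Rijal \cite{PR96} and by J\"unger and Kaibel
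\cite{JK96}. Large families of facets were then found by J\"unger and Kaibel
\cite{JK01}, by Aurora and Mehta \cite{AM14}, and by Aurora and Tiwary
\cite{AT20}. Our subject is the theorem that the last of these families consists
of facets \cite[Theorem~2]{AT20}. The same paper proves results on membership
testing and extension complexity; they do not depend on this theorem and are not
treated here.

The proof in \cite{AT20}, the only earlier one we know of, expresses vertices as
linear combinations of other vertices. It applies a twelve-term identity of
Aurora and Mehta in two separate reductions, and shows that a graph on the
remaining non-tight vertices is connected. It then handles the edges of that
graph through a $32$-entry matrix computation and a case analysis on eight
permutations. We work instead with a function that vanishes on the face, and we
only need swaps that merge two cycles. Such a swap singles out a row and a
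column in which coefficients can be normalized to zero, after which one
construction determines all the other coefficients.

\medskip
The argument has three steps, all carried out in Section~\ref{sec:proof}.
\begin{itemize}
\item A function that vanishes on the face is unchanged by certain merges of two
cycles (Lemma~\ref{lem:merge}).
\item It therefore takes the same value on all $n$-cycles
(Lemma~\ref{lem:cycles}).
\item By induction on the number of cycles, this value determines the function
(Theorem~\ref{thm:main}).
\end{itemize}

Several ideas come from earlier work. Moving between non-tight vertices by
transpositions, and eliminating others by an alternating sum, is the strategy of
\cite{AM14,AT20}. Lemma~\ref{lem:merge} takes the place of Lemmas~6 and~7 of
\cite{AT20}. Like them, it compares the effect of one swap on different
permutations, and it needs $m\geqslant7$ in order to avoid six indices.
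Differences along transpositions are a familiar tool for low-degree functions on
$S_n$; see \cite{CZ26,Fil21}. Smith \cite{Smi13} moves between derangements by
merging and splitting cycles. No result from these papers is assumed below.

\subsection{Quadratic Functions and Merges}\label{sec:tools}

Evaluating an affine function at the vertex $P^{[2]}_\sigma$ gives a function of
the form
\begin{equation}\label{eq:quad}
f(\sigma)=C_0+\sum_{i,k\in[n]}C_{i\sigma(i),\,k\sigma(k)} .
\end{equation}
We call such functions on $S_n$ \emph{quadratic}. Each term of \eqref{eq:quad}
depends on the images of at most two indices.

Suppose that a valid inequality has slack $s$, not identically zero, and defines
the face $F$. The quadratic functions that vanish at the vertices of $F$ form a
vector space of dimension $\dim\QAP-\dim F$. So $F$ is a facet if and only if
every such function is a multiple of $s$. This is the usual indirect method for
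proving facets.

The permutation $\sigma\circ(a\,b)$ is $\sigma$ with the images of $a$ and $b$
exchanged. If $a$ and $b$ lie in different cycles of $\sigma$, fixed points
counting as cycles, then the exchange joins these two cycles and leaves the
others as they are. We call it a \emph{merge}. A merge lowers the number of
cycles by one and creates no fixed point.

\section{Valid inequalities for \QAP}\label{sec:ineq}

Write $Y=(Y_{ij,kl})$ for a point of \QAP. Given distinct
$i_1,\dots,i_m\in[n]$ and distinct $j_1,\dots,j_m\in[n]$, the inequality of
Aurora and Tiwary is
\begin{equation}\label{eq:AT}
\sum_{r=1}^{m}Y_{i_rj_r,\,i_rj_r}-\sum_{r<r'}Y_{i_rj_r,\,i_{r'}j_{r'}}
\leqslant 1 .
\end{equation}
It has the form of a clique inequality of Padberg \cite{Pad89} for the Boolean
quadric polytope, and it is a special case of the general valid inequality of
\cite{AM14}.

Renaming the facilities and, independently, the locations permutes the
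coordinates and maps \QAP\ onto itself. We may therefore assume that $i_r=j_r=r$
for all $r\in[m]$.

\section{The inequalities are facet-defining}\label{sec:proof}

Throughout this section $n\geqslant m\geqslant 7$. Let $q(\sigma)$ be the number
of fixed points of $\sigma$ in $[m]$, and call $\sigma$ \emph{tight} if
$q(\sigma)\in\{1,2\}$.

\begin{lemma}\label{lem:slack}
Inequality \eqref{eq:AT} is valid. Its slack $s(\sigma)$ at $P^{[2]}_\sigma$ is
$0$ exactly when $\sigma$ is tight, and is $1$ when $\sigma$ is an $n$-cycle.
\end{lemma}
\begin{proof}
With $q=q(\sigma)$ we have $s(\sigma)=1-q+\binom q2=\frac12(q-1)(q-2)$. \qed
\end{proof}

We have to show that a quadratic function vanishing on the tight permutations is
a multiple of $s$. We begin with its behaviour under a merge.

\begin{lemma}\label{lem:merge}
Let $f$ be a quadratic function that vanishes on all tight permutations. Suppose
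that $q(\sigma)=0$, that $a$ and $b$ lie in different cycles of $\sigma$, and
that $\sigma(a)\neq a$. Then $f(\sigma)=f(\sigma\circ(a\,b))$.
\end{lemma}
\begin{proof}
Put $c=\sigma(a)$, $d=\sigma(b)$, $I=[n]\setminus\{a,b\}$ and
$J=[n]\setminus\{c,d\}$. The hypotheses give $c\in I$ and $a\in J$. For
permutations $\pi$ with $\pi(a)=c$ and $\pi(b)=d$, define
\[
g(\pi)=f(\pi)-f(\pi\circ(a\,b)).
\]
Neither $\pi$ nor $\pi\circ(a\,b)$ has $a$ or $b$ as a fixed point in $[m]$, so
they have the same value of $q$. Hence $g(\pi)=0$ whenever $\pi$ is tight.

The terms of \eqref{eq:quad} with both indices in $I$ cancel in $g$. Therefore
\[
g(\pi)=\gamma+\sum_{i\in I}w_{i,\pi(i)}
\]
for some constant $\gamma$ and some $I\times J$ matrix $w$. Since $\pi$ uses each
row and each column of $w$ once, a constant can be subtracted from any row or
column and added to $\gamma$. So we may assume that row $c$ and column $a$ of $w$
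are zero.

Let $i\in I\setminus\{c\}$ and $j\in J\setminus\{a\}$. As $m\geqslant7$, there is
an $r\in[m]\setminus\{a,b,c,d,i,j\}$. Choose a permutation $\pi$ with
\[
a\mapsto c,\qquad b\mapsto d,\qquad c\mapsto a,\qquad i\mapsto j,\qquad
r\mapsto r
\]
that fixes none of the other $n-5\geqslant2$ indices. (Start with any completion;
while one of these indices is fixed, exchange its image with that of another of
them, which is a merge.) The fixed points of $\pi$ in $[m]$ are $r$ and possibly
$i$. The permutation $\pi'=\pi\circ(c\,i)$ maps $c\mapsto j$ and $i\mapsto a$, so
its only fixed point in $[m]$ is $r$. Both are tight, and thus
\[
0=g(\pi)-g(\pi')=w_{c,a}+w_{i,j}-w_{c,j}-w_{i,a}=w_{i,j}.
\]
So $w=0$ and $g$ is constant. Since $g(\pi)=0$ for the $\pi$ just constructed,
$g(\sigma)=0$. \qed
\end{proof}

Two applications of this lemma let us reorder an $n$-cycle.

\begin{lemma}\label{lem:cycles}
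A quadratic function $f$ that vanishes on all tight permutations is constant on
the $n$-cycles.
\end{lemma}
\begin{proof}
Take an $n$-cycle $(x\,a\,b\,y\,\cdots)$ and let
$\rho=(a\,b)(x\,y\,\cdots)$, which has no fixed point. Then
\[
\rho\circ(b\,x)=(x\,a\,b\,y\,\cdots),\qquad
\rho\circ(a\,x)=(x\,b\,a\,y\,\cdots).
\]
By Lemma~\ref{lem:merge}, $f$ has the value $f(\rho)$ on both. So exchanging two
neighbours in the cyclic order does not change $f$, and such exchanges lead from
any cyclic order to any other. \qed
\end{proof}

\begin{theorem}[Aurora and Tiwary \cite{AT20}]\label{thm:main}
Let $m,n\geqslant7$, let $i_1,\dots,i_m\in[n]$ be distinct, and let
$j_1,\dots,j_m\in[n]$ be distinct. Then \eqref{eq:AT} defines a facet of \QAP.
\end{theorem}
\begin{proof}
Let $f$ be a quadratic function that vanishes on all tight permutations. By
Lemmas~\ref{lem:slack} and~\ref{lem:cycles}, after subtracting a multiple of $s$
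we may assume that $f$ also vanishes on all $n$-cycles. It remains to show that
$f(\sigma)=0$ for every $\sigma$. We use induction on the number of cycles, so let
$\sigma$ have at least two cycles and not be tight.

If $q(\sigma)=0$, then $\sigma(1)\neq1$. Take $b$ outside the cycle containing
$1$. Lemma~\ref{lem:merge} and the induction hypothesis give
$f(\sigma)=f(\sigma\circ(1\,b))=0$.

If $q(\sigma)\geqslant3$, pair three fixed points of $\sigma$ with three further
indices to obtain disjoint transpositions $t_1,t_2,t_3$. For
$A\subseteq\{1,2,3\}$ put $\sigma_A=\sigma\circ\prod_{k\in A}t_k$. Each term of
\eqref{eq:quad} is unaffected by at least one $t_k$, so its contributions cancel
in pairs in the sum
\[
\sum_{A\subseteq\{1,2,3\}}(-1)^{|A|}f(\sigma_A),
\]
which is therefore zero. Each $t_k$ moves a fixed point that the other two leave
alone, so applying it is a merge. Hence $\sigma_A$ has $|A|$ fewer cycles than
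$\sigma$. By induction all summands with $A\neq\emptyset$ vanish, and so
$f(\sigma)=0$. \qed
\end{proof}

\end{document}
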